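# On the sample complexity of nonlinear reconstruction and of testing the manifold hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples are needed to learn a nonlinear decoder, or to decide whether data lie near a low-dimensional manifold, when the distribution and the ambient dimension are arbitrary? We answer both questions up to logarithmic factors. For $d$-dimensional manifolds of volume at most $V$ and reach at least $\tau$, testing at mean squared error $\varepsilon$ requires $\widetilde\Theta\big(V\tau^{-d}\varepsilon^{-1}+V\tau^{-d/2}\varepsilon^{-d/4}\big)$ samples. Learning with excess error $\varepsilon$ requires $\widetilde\Theta\big(V\tau^{-d}\varepsilon^{-2}+V\tau^{-d/2}\varepsilon^{-d/2}\big)$ samples. The previous bound for both tasks, due to Fefferman, Mitter and Narayanan, grows as $\varepsilon^{-d/2-2}$. We also obtain the optimal exponents for autoencoders with smooth decoders. The upper bounds follow from a PAC-Bayesian analysis of a randomly perturbed multiscale decoder.

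## 1 INTRODUCTION

An autoencoder describes a point $x\in\mathbb R^D$ by a code of much smaller dimension $d$, from which a decoder produces a reconstruction. Under the best encoder, the quality of this scheme depends only on the set $M$ of possible reconstructions. It is measured by
$$
R(M)=\mathbb E_{x\sim P}\big[\operatorname{dist}(x,M)^2\big].
$$
Principal component analysis, $k$-means and principal curves all minimise this criterion over some class of sets. The manifold hypothesis asserts that it is small for some regular $d$-dimensional manifold.

Two statistical tasks arise. *Learning* asks for a set whose error is within $\varepsilon$ of the best in the class. *Testing* asks whether the best error is at most $\varepsilon$ or is larger by a constant factor. Since $D$ is typically huge, useful guarantees should not depend on it. Since the geometry of the data is the very thing in question, they should assume nothing about $P$ beyond boundedness.

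**Related work.** Maurer and Pontil (2010) proved dimension-free bounds for linear decoders, and Lee and Raginsky (2019) studied coding schemes with nonlinear decoders. For curves of bounded length, Kégl et al. (2000) obtained the rate $n^{-1/3}$ in fixed dimension. Classical entropy estimates for smooth maps can give faster rates, but with constants that grow with $D$.

Narayanan and Mitter (2010) showed that the sample complexity of fitting a manifold does not depend on $D$. Their lower bound concerns constant error, and the dependence on $\varepsilon$ was left open. For volume $V$ and reach $\tau$, Fefferman, Mitter and Narayanan (2016) solved both tasks with
$$
\widetilde O\Big(\frac{V}{\varepsilon^2}\Big(\frac1{\tau^d}+\frac1{(\tau\varepsilon)^{d/2}}\Big)\Big)\tag{1}
$$
samples. To our knowledge, this is still the best bound for either task. It is proved by replacing the manifold with a union of $k$ flats and paying about $k/\varepsilon^2$ samples for the resulting clustering problem. The second step is essentially sharp, both for points (*Optimal rates for learning k-means*, 2027) and for flats (Bucarelli et al., 2023). Better clustering bounds therefore cannot improve the exponent in (1).

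A separate literature assumes that the data are drawn on a manifold, with a density bounded from below. The minimax Hausdorff rate is then $(\log n/n)^{2/d}$ (Genovese et al., 2012; Kim and Zhou, 2015; Aamari and Levrard, 2019). These results take the manifold hypothesis as given and do not apply to arbitrary distributions.

**Our approach.** A reduction to clustering treats the flats as unrelated, whereas neighbouring tangent planes nearly coincide. We arrange them in a tree and store only the corrections between levels, as in geometric multi-resolution analysis (Allard et al., 2012). This turns the manifold into the image of a simple codebook under a linear decoder of small Frobenius norm.

We then add isotropic Gaussian noise to the decoder weights. The PAC-Bayes complexity term is a squared Euclidean norm divided by the noise variance, as in the reconstruction bounds of Chérief-Abdellatif et al. (2022). The noise displaces each reconstruction by an amount that grows with $D$, but a few extra scalars per patch cancel this effect. What remains is an estimate of $\operatorname{dist}(x,M)$ that is accurate both near $M$ and far from it.

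Finally, we combine noise levels by PAC-Bayesian chaining. This device goes back to Audibert and Bousquet (2007), and Appert and Catoni (2021) developed it with Gaussian perturbations for $k$-means.

**Summary of our contributions.** We prove i) a dimension-free uniform deviation bound for the root mean squared reconstruction error of smooth decoders and manifolds, and ii) lower bounds, valid for all procedures, that match it up to logarithms for both tasks. The resulting sample complexities are as follows.

| Class | Learning | Testing |
|---|---|---|
| Manifolds | $\dfrac{V}{\tau^d\varepsilon^2}+\dfrac{V}{(\tau\varepsilon)^{d/2}}$ | $\dfrac{V}{\tau^d\varepsilon}+\dfrac{V}{(\tau^2\varepsilon)^{d/4}}$ |
| Decoders of smoothness $s$ | $\varepsilon^{-\max\{2,\;d/s\}}$ | $\varepsilon^{-\max\{1,\;d/(2s)\}}$ |

In particular, the exponent of $1/\varepsilon$ for testing the manifold hypothesis is $\max\{1,d/4\}$, against $d/2+2$ in (1).

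## 2 NOTATION AND BACKGROUND

Let $B$ be the closed unit ball of $\mathbb R^D$. We observe $n\ge3$ independent points from an unknown distribution $P$ on $B$, with empirical measure $P_n$, and write $Pf=\int f\,dP$. For a nonempty compact $M\subset B$, set
$$
\rho_M(x)=\operatorname{dist}(x,M)\in[0,2],\qquad R(M)=P\rho_M^2,\qquad \widehat R(M)=P_n\rho_M^2 .
$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the latent dimension $d$ and the smoothness $s$. They may change from line to line, and they never depend on $D$.

### 2.1 Smooth decoders and manifolds

Throughout, $\mathcal M$ is one of the following two classes. We attach three parameters $(N,\tau,s)$ to each, so that both can be treated at once.

**Smooth decoders.** Fix an integer $s\ge1$. The class consists of the images of the maps $g:[0,1]^d\to B$ whose partial derivatives of orders $0,\dots,s-1$ have Euclidean norm at most $1$ and are $1$-Lipschitz. We set $N=\tau=1$.

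**Manifolds.** Fix $0<\tau\le1$ and $V\ge\tau^d$. The class $\mathcal G(d,V,\tau)$ consists of the compact $d$-dimensional $C^2$ submanifolds without boundary, contained in $B$, with volume at most $V$ and reach at least $\tau$. The reach condition means that every point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. Connectedness is not required. We set $s=2$ and $N=V/\tau^d$.

We use three standard facts about compact submanifolds without boundary.

* **(G1)** The reach is at least $\tau$ if and only if $\operatorname{dist}(y'-y,T_yM)\le|y'-y|^2/(2\tau)$ for all $y,y'\in M$ (Federer, 1959, Theorem 4.18).
* **(G2)** If the reach is at least $\tau$, unit-speed geodesics have acceleration at most $1/\tau$ (Niyogi et al., 2008, Proposition 6.1). Hence $\rho_M(y+v)\le|v|^2/(2\tau)$ for all $y\in M$ and $v\in T_yM$.
* **(G3)** If the reach is at least $\tau$, a ball of radius $h\le\tau/2$ centred on $M$ meets $M$ in volume at least $ch^d$ (Niyogi et al., 2008, Lemma 5.3). Hence, for $h\le\tau$, an $h$-separated subset of $M\in\mathcal G(d,V,\tau)$ has at most $CV/h^d$ points.

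**The testing problem.** Fix $A>1$. For manifolds, let $\mathcal M'=\mathcal G(d,V',\tau')$ with any $V'\ge V$ and $0<\tau'\le\tau$. For decoders, let $\mathcal M'=\mathcal M$. We must distinguish
$$
H_0:\ \inf_{M\in\mathcal M}R(M)\le\varepsilon\qquad\text{from}\qquad H_1:\ \inf_{M\in\mathcal M'}R(M)\ge A\varepsilon .\tag{2}
$$
Up to constant rescalings of the parameters, the problem of Fefferman et al. (2016) is the case where $A$, $V'/V$ and $\tau/\tau'$ are constants depending on $d$.

### 2.2 A self-normalised PAC-Bayes inequality

We need an inequality in which the range of the loss does not appear. Bounds of this type are known (Bercu and Touati, 2008; Haddouche and Guedj, 2023).

**Theorem 2.1.** *Let $\Pi$ be a data-independent distribution on a measurable family of bounded functions $u:B\to\mathbb R$. Let $\lambda\in\mathbb R$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every distribution $Q$ satisfies*
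$$
\lambda\,\mathbb E_{u\sim Q}[(P_n-P)u]\le\frac{\lambda^2}2\,\mathbb E_{u\sim Q}[(P_n+P)u^2]+\frac{\mathrm{KL}(Q\|\Pi)+\log(1/\delta)}n .
$$

*Proof.* For all real $t$ we have $e^{t-t^2/2}\le1+t+t^2/2$. Thus, for fixed $u$, the variable
$$
\exp\big(n\lambda(P_n-P)u-n\lambda^2(P_n+P)u^2/2\big)
$$
has expectation at most $1$. Integrate over $\Pi$, then apply Markov's inequality and the Donsker–Varadhan formula. ∎

## 3 RECONSTRUCTION GUARANTEES FOR NONLINEAR DECODERS

Our main upper bound involves the quantity
$$
\Delta_n=(\log n)^{5/2}\sqrt{\frac Nn}+\tau\Big(\frac{N\log n}n\Big)^{s/d}.
$$

**Theorem 3.1.** *Let $\delta\in(0,1)$. For every $D$ and every distribution $P$ on $B$, with probability at least $1-\delta$, all $M\in\mathcal M$ satisfy*
$$
\Big|\sqrt{R(M)}-\sqrt{\widehat R(M)}\Big|\le C\Big(\Delta_n+\sqrt{\frac{\log(1/\delta)}n}\Big).\tag{3}
$$

The proof is in Appendix A.

The first term of $\Delta_n$ is the cost of positioning $N$ coarse pieces. The second is roughly the height of $n$ independent bumps that a member of the class can carry. For manifolds, it has the same order in $n$ as the Hausdorff rate for noiseless data, although $P$ is now arbitrary.

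Every encoder has training error at least $\widehat R(M)$. The training error of an encoder of unlimited capacity therefore certifies the test error of its decoder under nearest-point encoding.

Because (3) controls square roots, it becomes stronger when the error is small, in the manner of the optimistic rates of Srebro et al. (2010). This is why testing is cheaper than learning. For $0<\varepsilon\le1$, define
$$
n(\varepsilon,\delta)=\frac N\varepsilon\log^5\frac{3N}\varepsilon+N\Big(\frac\tau{\sqrt\varepsilon}\Big)^{d/s}\log\frac{3N}\varepsilon+\frac{\log(1/\delta)}\varepsilon .
$$

**Corollary 3.2.** *Let $R^*=\inf_{\mathcal M}R$, and let $\Delta$ be the right-hand side of (3).*

*(i) With probability at least $1-\delta$, every $\widehat M\in\mathcal M$ that minimises $\widehat R$ to within $1/n$ satisfies*
$$
R(\widehat M)-R^*\le C\big(\Delta\sqrt{R^*}+\Delta^2\big).
$$
*In particular, $C\,n(\varepsilon^2,\delta)$ samples suffice for excess error $\varepsilon$.*

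*(ii) Problem (2) can be solved with error probability at most $\delta$ from $C_A\,n(\varepsilon,\delta)$ samples, where $C_A$ depends only on $d$, $s$ and $A$.*

*Proof.* Two applications of (3) give $R(\widehat M)^{1/2}\le(R^*)^{1/2}+2\Delta+n^{-1/2}$, and squaring gives the inequality in (i). For any fixed $a>0$, we have $\Delta\le a\sqrt\varepsilon$ once $n$ exceeds a large enough multiple of $n(\varepsilon,\delta)$. Applied with $\varepsilon^2$, and using $R^*\le4$, this completes (i).

For (ii), take $a<(\sqrt A-1)/2$. Accept $H_0$ exactly when $\inf_{\mathcal M}\widehat R^{1/2}\le(1+\sqrt A)\sqrt\varepsilon/2$. Since $\mathcal M\subset\mathcal M'$, this decision is correct whenever (3) holds. ∎

For $d=s=1$, part (i) gives the dimension-free rate $\widetilde O(n^{-1/2})$ for principal curves of length at most one.

## 4 LOWER BOUNDS

For manifolds, we assume in this section that $\tau\le\tau_0$ and $N\ge N_0$, where $\tau_0$ and $N_0$ depend only on $d$. No further assumption is needed for decoders. Learners and tests may be randomised.

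The dimension-free minimax excess error is
$$
\mathcal E_n=\sup_D\ \inf_{\widehat M}\ \sup_P\Big\{\mathbb E\,R(\widehat M)-\inf_{M\in\mathcal M}R(M)\Big\},
$$
where $\widehat M$ ranges over all estimators with values in $\mathcal M$.

**Theorem 4.1.** *For all $n\ge\max\{N,3\}$,*
$$
c\sqrt{\frac Nn}+\frac{c\,\tau}{(\log n)^{5/2}}\Big(\frac Nn\Big)^{s/d}\ \le\ \mathcal E_n\ \le\ C\Delta_n .
$$

A test only has to output one bit, so it might conceivably need far fewer samples than it takes to fit the data. The next result limits any such saving to logarithmic factors.

**Theorem 4.2.** *Let $0<\varepsilon\le1/(32A)$ and $T_\varepsilon=N/\varepsilon+N(\tau/\sqrt\varepsilon)^{d/s}$. Suppose that, for every $D$, some test solves (2) from $n$ samples with error probability at most $1/3$. Then*
$$
n\ge c_A\,T_\varepsilon/\log T_\varepsilon ,
$$
*where $c_A>0$ depends only on $d$, $s$ and $A$.*

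The constant does not depend on $V'$ or $\tau'$. Allowing slack in the volume and the reach thus does not reduce the number of samples beyond logarithms. The two theorems are proved in Appendices C and D, using the constructions of Appendix B.

## 5 CONCLUSION

We have determined, up to logarithmic factors, the dimension-free sample complexity of learning and testing with smooth decoders and with manifolds of bounded volume and reach. For manifolds, the bounds match simultaneously in $V$, $\tau$ and $\varepsilon$.

We have not determined the exact logarithmic factors or the dependence of the constants on $d$. Our lower bounds use a large ambient dimension, and faster rates may hold when $D$ is small. Our procedures minimise the empirical error over the whole class, and we make no claim about their running time.

---

# Supplementary Material

## A PROOF OF THEOREM 3.1

Both square roots in (3) lie in $[0,2]$, so we may assume $\Delta_n\le1$. In particular $N\le n$.

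### A.1 A linear decoder with small weights

Let $q$ be the dimension of the space of polynomials of degree at most $s-1$ in $d$ variables. A *codebook* is a subset $Y$ of the unit ball of $\mathbb R^p$, given as a finite union of compact *pieces*, each spanning a subspace of dimension at most $q$.

Let $C_1$ and $C_2$ be large constants. For $r\in(0,1]$, let $\ell=\ell(r)$ be the least integer $\ell\ge0$ with $C_1\tau2^{-s\ell}\le r$, and put
$$
m(r)=C_2N2^{d\ell},\qquad F(r)=C_2\sqrt N\Big(1+\tau\sum_{i=1}^{\ell}2^{(d/2-s)i}\Big).
$$
The function $F$ is nonincreasing. If $\ell\ge1$, then $r<C_1\tau2^{-s(\ell-1)}$. Using this, or $r\le1$ when $\ell=0$, we get
$$
r^2m(r)\le CF(r)^2.\tag{4}
$$

**Lemma A.1.** *For each $r\in(0,1]$, there are an integer $p$ and a finite family $\mathcal Y$ of codebooks in $\mathbb R^p$ with the following properties. Each codebook has at most $m=m(r)$ pieces, and $\log|\mathcal Y|\le Cm\log(2m)$. Every $M\in\mathcal M$ is within Hausdorff distance $r$ of $WY$, for some $Y\in\mathcal Y$ and some $W\in\mathbb R^{D\times p}$ with $\|W\|_F\le F(r)$.*

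*Proof.* We build a forest with levels $0,\dots,\ell$ and at most $n_i=\lceil CN2^{di}\rceil$ nodes at level $i$. A node $v$ at level $i$ carries a matrix $W_v\in\mathbb R^{D\times q}$ with
$$
\|W_v\|_F\le\beta_i,\qquad\beta_0=C,\qquad\beta_i=C\tau2^{-si}\quad(i\ge1).
$$
Each node $a$ at level $\ell$ defines a patch
$$
\Big\{\sum_{v\preceq a}W_v\,\pi_{v,a}(z):z\in Z_a\Big\},\tag{5}
$$
where the sum runs over $a$ and its ancestors. Here $Z_a\subset\mathbb R^d$ is compact, the entries of $\pi_{v,a}$ are polynomials of degree at most $s-1$, and $|\pi_{v,a}|\le C_3$ on $Z_a$. The union of the patches will be within Hausdorff distance $C_1\tau2^{-s\ell}$ of $M$.

*Decoders.* The nodes at level $i$ are the closed dyadic cubes of side $2^{-i}$. Let $g_v$ be the Taylor polynomial of $g$ of degree $s-1$ at the centre $z_v$ of the cube $v$. Then $|g-g_v|\le C2^{-si}$ on $v$.

Let $\pi_v(z)$ be the vector of monomials of degree at most $s-1$ in $2^i(z-z_v)$. Write $g_v-g_{\mathrm{parent}(v)}=W_v\pi_v$, with no subtraction at the root. This polynomial is bounded by $C2^{-si}$ on $v$.

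For scalar polynomials of bounded degree, the Euclidean norm of the coefficients is equivalent to the $L^2$ norm on the rescaled cube. Summing squares over the $D$ coordinates gives $\|W_v\|_F\le C2^{-si}$, with $C$ independent of $D$. Taking $Z_a=a$ and $\pi_{v,a}=\pi_v$, the sum in (5) telescopes to $g_a$.

*Manifolds.* The nodes at level $i$ are the points $y_v$ of a maximal $h_i$-separated subset of $M$, where $h_i=\tau2^{-i}$. Their number is controlled by (G3). Choose a linear isometry $U_v:\mathbb R^d\to T_{y_v}M$, and set $g_v(z)=y_v+h_iU_vz$. By (G1) and (G2), the discs $g_a(\{|z|\le1\})$ at level $\ell$ have a union within Hausdorff distance $h_\ell^2/(2\tau)=\tau4^{-\ell}/2$ of $M$.

Give each node $v$ at level $i\ge1$ a parent $w$ at level $i-1$ with $|y_v-y_w|\le h_{i-1}$. Define
$$
\phi_v^0(z)=U_w^\top\big(g_v(z)-y_w\big)/h_{i-1}.
$$
This map is affine and satisfies $|\phi_v^0(z)|\le1+|z|/2$. The point $g_w(\phi_v^0(z))$ is the orthogonal projection of $g_v(z)$ onto $y_w+T_{y_w}M$.

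For $|z|\le1$, (G2) gives a point of $M$ within $h_i^2/(2\tau)$ of $g_v(z)$. This point is within $4h_i$ of $y_w$. By (G1),
$$
|g_v(z)-g_w(\phi_v^0(z))|\le9h_i^2/\tau\qquad(|z|\le1).
$$

Round the coefficients of $\phi_v^0$ to a fixed grid of mesh $c2^{-i}$. This gives an affine map $\phi_v$ with $|\phi_v(z)-\phi_v^0(z)|\le2^{-i}(1+|z|)/10$. In particular, $\phi_v$ maps the ball of radius $4$ into itself.

Write $g_v(z)-g_w(\phi_v(z))=W_v\binom1z$. This affine map is bounded by $C\tau4^{-i}$ on the unit ball, so $\|W_v\|_F\le C\tau4^{-i}$. At level $0$, write $g_v(z)=W_v\binom1z$, with $\|W_v\|_F\le\sqrt{1+d}$. Unrolling the recursion expresses each disc in the form (5), with $C_3=\sqrt{17}$.

The maps $\pi_{v,a}$ depend only on the labelled forest and on the rounded maps $\phi_v$. A node at level $i$ has at most $n_{i-1}(C2^i)^{d(d+1)}$ choices of parent and rounded map. Since $\sum_in_i\le Cm$ and $2^\ell\le m$, the logarithm of the total number of choices is at most $Cm\log(2m)$.

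*Assembling the decoder.* Reserve $n_i$ blocks of $q$ coordinates for level $i$. Put
$$
\Gamma=\sum_{i=0}^\ell\beta_i\sqrt{n_i},\qquad\omega_i^2=\beta_i\sqrt{n_i}/\Gamma .
$$
The piece associated with $a$ consists of the following vectors, for $z\in Z_a$. The block of the node $v\preceq a$ at level $i$ equals $\omega_i\pi_{v,a}(z)/C_3$, and all other blocks vanish. These vectors have norm at most $1$. Their entries are polynomials of degree at most $s-1$ in $z$, so they span at most $q$ dimensions.

Let $W$ have blocks $C_3W_v/\omega_i$, with unused blocks equal to zero. It maps each piece onto its patch, and
$$
\|W\|_F^2\le C_3^2\sum_in_i\beta_i^2/\omega_i^2=C_3^2\Gamma^2\le F(r)^2.\qquad∎
$$

### A.2 Perturbing the decoder

**Lemma A.2.** *Let $n^{-1/2}\le r\le1$. There are a prior $\Pi$ and distributions $(Q_M)_{M\in\mathcal M}$ on functions $f:B\to[0,2]$ such that*
$$
\mathrm{KL}(Q_M\|\Pi)\le CF(r)^2r^{-2}\log n
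$$
*and, for every $x\in B$,*
$$
Q_M\big(\rho_M(x)-6r\le f(x)\le\rho_M(x)\big)\ge1-n^{-2}.\tag{6}
$$

*Proof.* Write $m=m(r)$ and $F=F(r)$. Both are at most $n^C$, because $N\le n$ and $r\ge n^{-1/2}$. Set $t=C\sqrt{\log n}\ge1$, with $C$ large, and $\sigma=r/t$.

For every piece $Y_a$ of every codebook, fix a matrix $U_a$ whose columns form an orthonormal basis of its span. A parameter consists of a codebook $Y\in\mathcal Y$, a matrix $\widetilde W\in\mathbb R^{D\times p}$, and one square matrix $\widetilde S_a$ per piece, of size equal to the dimension of that span. It defines
$$
H(x)=\min_a\ \min_{z:\,U_az\in Y_a}\Big\{|x|^2-2\langle x,\widetilde WU_az\rangle+z^\top\widetilde S_az\Big\},
$$
$$
f(x)=\min\Big\{2,\ \big(\sqrt{H(x)_+}-2r\big)_+\Big\}.
$$

Under $\Pi$, the codebook is uniform on $\mathcal Y$. Given the codebook, all matrix entries are independent centred Gaussians, of variance $\sigma^2$ for $\widetilde W$ and $1+F^4$ for the $\widetilde S_a$.

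To define $Q_M$, take $Y$ and $W$ from Lemma A.1 and set
$$
\widetilde W=W+\sigma G,\qquad S_a=U_a^\top W^\top(W+2\sigma G)U_a,\qquad\widetilde S_a=S_a+\sigma^2G_a ,
$$
where $G$ and the $G_a$ are independent standard Gaussian matrices.

*The divergence.* The codebook contributes $\log|\mathcal Y|\le Cm\log n$. The matrix $\widetilde W$ contributes $\|W\|_F^2/(2\sigma^2)\le CF^2r^{-2}\log n$. Given $\widetilde W$, each $\widetilde S_a$ contributes at most
$$
q^2\log\frac{\sqrt{1+F^4}}{\sigma^2}+\frac{q^2\sigma^4+\|S_a\|_F^2}{2(1+F^4)}.
$$
Since $\mathbb E\|S_a\|_F^2\le F^4+4q\sigma^2F^2$, this has expectation at most $C\log n$. The chain rule and (4) give the stated bound.

*The approximation.* For $y=U_az\in Y_a$, the expression minimised in $H(x)$ equals
$$
|x-Wy|^2-2\sigma\langle x-Wy,GU_az\rangle+\sigma^2z^\top G_az .\tag{7}
$$
Fix $x$. As $y$ ranges over $Y_a$, the vector $x-Wy$ stays in a deterministic subspace of dimension at most $q+1$. In an orthonormal basis of that subspace, the projection of $GU_a$ is a standard Gaussian matrix of size at most $(q+1)\times q$.

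By a union bound, with probability at least $1-n^{-2}$, all these matrices and all the $G_a$ have operator norm at most $t$. On this event, writing $\rho=|x-Wy|$, expression (7) is within $2r\rho+r^2$ of $\rho^2$, simultaneously for all $y\in Y$. It is therefore at most $(\rho+r)^2$, and at least $(\rho-3r)^2$ whenever $\rho\ge3r$. Hence
$$
\operatorname{dist}(x,WY)-3r\le\sqrt{H(x)_+}\le\operatorname{dist}(x,WY)+r .
$$
Finally $|\operatorname{dist}(x,WY)-\rho_M(x)|\le r$, which gives (6). ∎

### A.3 Chaining

Let $r_*=\tau(N\log n/n)^{s/d}\le1$ and $r_j=2^{-j}$. Let $J$ be the largest integer with $r_J\ge\max\{r_*,n^{-1/2}\}$. For $1\le j\le J$, draw $f_j$ independently from the distribution $Q_M$ of Lemma A.2 at scale $r_j$. Put $f_0=0$, which satisfies (6) at scale $r_0=1$. Let $\mathbb E_M$ denote expectation over these draws, and set
$$
u_j=f_j^2-f_{j-1}^2,\qquad b^2=R(M)+\widehat R(M)+1/n\in[1/n,9].
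$$

For each $x$, (6) gives $|u_j(x)|\le24r_j\rho_M(x)$ with probability at least $1-2n^{-2}$. Also $|u_j|\le4$ always. Since $r_j^2\ge1/n$,
$$
\mathbb E_M[(P_n+P)u_j^2]\le Cr_j^2b^2 .
$$

Let $\mathcal B$ be a fixed dyadic grid of $O(\log n)$ numbers that approximates every value in $[n^{-1/2},3]$ within a factor $2$. Define
$$
\kappa_j=CF(r_j)^2r_j^{-2}\log n+\log(1/\delta).
$$
For $C$ large, $\kappa_j$ bounds the sum of $\log(2J|\mathcal B|/\delta)$ and the divergence of $(f_{j-1},f_j)$ from its product prior.

Apply Theorem 2.1, with a union bound, to every $j$ and every $\lambda=\pm\sqrt{\kappa_j/n}/(r_jb')$ with $b'\in\mathcal B$. Then choose $b'$ within a factor $2$ of $b$. With probability at least $1-\delta$, for all $M$ and $j$,
$$
\big|\mathbb E_M[(P_n-P)u_j]\big|\le Cb\,r_j\sqrt{\kappa_j/n}.
$$

The $u_j$ sum to $f_J^2$, and (6) gives $|\rho_M^2-\mathbb E_Mf_J^2|\le12r_J\rho_M+4n^{-2}$ pointwise. Therefore $|R(M)-\widehat R(M)|\le Cb\,\Theta$, where
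$$
\Theta=r_J+\sqrt{\frac{\log n}n}\sum_{j=1}^JF(r_j)+\sqrt{\frac{\log(1/\delta)}n}.
$$
If $R+\widehat R\ge1/n$, then $b\le\sqrt2\,(R^{1/2}+\widehat R^{1/2})$, and dividing gives $|R^{1/2}-\widehat R^{1/2}|\le C\Theta$. Otherwise $|R^{1/2}-\widehat R^{1/2}|\le n^{-1/2}\le\Theta$.

It remains to bound $\Theta$. We have $r_J\le2\Delta_n$ and $J\le C\log n$. If $d\le2s$, then $F(r_j)\le C\sqrt N\log n$, so the middle term is at most $C(\log n)^{5/2}\sqrt{N/n}$.

If $d>2s$, then $F(r)\le C\sqrt N\big(1+r(\tau/r)^{d/(2s)}\big)$. The second summand grows geometrically along the $r_j$, and $r_J\ge r_*$. Thus
$$
\sum_{j=1}^JF(r_j)\le C\sqrt N\Big(\log n+r_*(\tau/r_*)^{d/(2s)}\Big)=C\sqrt N\log n+Cr_*\sqrt{\frac n{\log n}} .
$$
The middle term is again at most $C\Delta_n$. ∎

## B GEOMETRIC CONSTRUCTIONS

From now on, the manifold class satisfies $\tau\le\tau_0$ and $N\ge N_0$, with $\tau_0$ small enough and $N_0$ large enough.

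**Lemma B.1 (independent bumps).** *There is a constant $c_1\in(0,1/4]$ with the following property. Let $0<r\le c_1\tau$, and let $m$ be a positive integer with $m\le c_1N(\tau/r)^{d/s}$. Then there are a Euclidean space $E$ and points $b_1,\dots,b_m\in E$ of norm at most $1/2$ such that, for every Euclidean space $E'$ and all $u_1,\dots,u_m\in E'$ of norm at most $1$, some member of $\mathcal M$ in $E\oplus E'$ contains all the points $b_i+ru_i$.*

*Proof.* Let $\psi$ be a smooth radial function supported in the open unit ball, with $\psi(0)=1$. Its radial profile is fixed, so the operator norms of its derivatives are bounded independently of the dimension.

For decoders, take all $b_i=0$. Let $h=(Cr)^{1/s}$, and choose $2h$-separated points $z_1,\dots,z_m\in[0,1]^d$. The map $g(z)=r\sum_i\psi((z-z_i)/h)u_i$ has summands with disjoint supports. It is admissible for $C$ large, and $g(z_i)=ru_i$.

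For manifolds, let $\Sigma\subset E$ be a union of $\lfloor cN\rfloor$ round $d$-spheres of radius $4\tau$, whose centres are orthogonal vectors of norm $1/4$. For small $\tau_0$ and $c$, it has reach $4\tau$, lies in the ball of radius $1/2$, and has volume at most $2^{-d/2}V$.

Let $h=C\sqrt{\tau r}$, which is at most $\tau$ for $c_1$ small. A volume comparison shows that $\Sigma$ contains at least $cN(\tau/h)^d\ge m$ points $b_i$ that are $2h$-separated. Define
$$
w(y)=r\sum_{i=1}^m\psi((y-b_i)/h)\,u_i\qquad(y\in E).
$$
For $C$ large, $\|Dw\|\le1$ and $\|D^2w\|\le1/(2\tau)$. The graph $M=\{y+w(y):y\in\Sigma\}$ lies in $B$, has volume at most $V$, and contains the required points.

To bound its reach, let $y,y'\in\Sigma$, and let $v$ be the projection of $y'-y$ onto $T_y\Sigma$. By (G1), $|y'-y-v|\le|y'-y|^2/(8\tau)$. The vector $v+Dw(y)v$ is tangent to $M$ at $y+w(y)$. It differs from the chord $y'+w(y')-y-w(y)$ by at most
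$$
2|y'-y-v|+\frac{|y'-y|^2}{4\tau}\le\frac{|y'-y|^2}{2\tau}.
$$
The chord has length at least $|y'-y|$, so (G1) shows that $M$ has reach at least $\tau$. ∎

**Lemma B.2 (isolated points).** *If $D\ge d+1$, any nonempty $1$-separated set of at most $cN$ points of $B$ lies on a member of $\mathcal G(d,V,\tau)$.*

*Proof.* Through each point, pass a round $d$-sphere of radius $\tau$ contained in $B$. The spheres are at least $1-4\tau\ge2\tau$ apart, and their total volume is at most $V$. ∎

For every $\eta>0$, each $M\in\mathcal M'$ contains an $\eta$-net of at most $K(\eta)$ points, where $K(\eta)$ does not depend on $M$ or $D$. This follows from (G3) for manifolds and from the Lipschitz property for decoders.

**Lemma B.3 (few directions).** *Let $M\in\mathcal M'$.*

*(a) If the $e_i$ are orthonormal and $r>0$, at most $16K(r/4)/r^2$ indices satisfy $\max_{y\in M}\langle y,e_i\rangle\ge r/2$.*

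*(b) If $u$ is uniform on the unit sphere of a subspace $E'$, then $\mathbb E\max_{y\in M}\langle y,u\rangle\to0$ as $\dim E'\to\infty$, uniformly in $M$.*

*Proof.* For each index in (a), some point $y$ of an $(r/4)$-net has $\langle y,e_i\rangle\ge r/4$. By Bessel's inequality, each net point serves at most $16/r^2$ indices. In (b), the expectation lies between $0$ and $\eta+\sqrt{K(\eta)/\dim E'}$, for every $\eta>0$. ∎

## C PROOF OF THEOREM 4.1

We have $|R-\widehat R|\le4|R^{1/2}-\widehat R^{1/2}|$. Theorem 3.1 with $\delta=1/n$ therefore shows that any data-dependent $\widehat M\in\mathcal M$ satisfies
$$
\mathbb E\big|R(\widehat M)-\widehat R(\widehat M)\big|\le C\Delta_n.\tag{8}
$$
Applied to an approximate empirical minimiser, this gives the upper bound. We prove the two terms of the lower bound separately.

### C.1 The first term

We take a symmetric distribution whose best fit must break the symmetry, and tilt it towards a random rotation of that fit.

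Let $P_0$ be the equal mixture of the uniform laws on $m\le n$ unit spheres, centred at the origin and lying in mutually orthogonal subspaces. Write $R_0$ for its risk. Let $f_M$ be $\rho_M^2$ minus its mean on each sphere, so that $|f_M|\le4$.

**Lemma C.1.** *Suppose that $M^*\in\mathcal M$ satisfies $R_0(M^*)\le\inf_{\mathcal M}R_0+\zeta$, and put $v=P_0f_{M^*}^2$. Then $\mathcal E_n\ge c\,v^{3/2}\sqrt{m/n}-\zeta$.*

*Proof.* Let $O$ act on the $m$ subspaces by independent Haar orthogonal maps, and as the identity on their complement. Both $P_0$ and $\mathcal M$ are invariant under $O$.

Set $\alpha=\sqrt{vm/(2048n)}\le1/4$. Draw the sample from the distribution $P_O$ with density $1-\alpha f_{OM^*}$ with respect to $P_0$. Its risk is
$$
R_O(M)=R_0(M)-\alpha Z(M,O),\qquad Z(M,O)=P_0[f_Mf_{OM^*}].
$$
In particular, $R_O(OM^*)=R_0(M^*)-\alpha v$.

For fixed $M$, the variable $Z(M,O)$ is an average of $m$ independent centred terms bounded by $16$. It is thus sub-Gaussian with variance proxy $256/m$. Bounding KL by $\chi^2$, the mutual information between $O$ and any estimator $\widehat M$ is at most
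$$
n\,\mathbb E\,\mathrm{KL}(P_O\|P_0)\le n\alpha^2v .
$$
The Donsker–Varadhan formula, used as in Xu and Raginsky (2017), gives
$$
\mathbb E\,Z(\widehat M,O)\le\sqrt{2\cdot(256/m)\cdot n\alpha^2v}=v/2 .
$$
The excess error averaged over $O$ is therefore at least $\alpha v/2-\zeta$. ∎

*Decoders.* Take $m=1$ and the unit sphere of $\mathbb R^{d+2}$. A minimiser $M^*$ exists by the Arzelà–Ascoli theorem. A short segment through the origin shows that $R_0(M^*)<1$.

Suppose $v=0$. Then $\rho_{M^*}$ equals a constant $\rho<1$ on the sphere. Every $y\in M^*$ has $|y|\le1-\rho$, so the point of $M^*$ nearest to a unit vector $x$ is $(1-\rho)x$. Thus $M^*$ contains a sphere of dimension $d+1$, which is impossible for a Lipschitz image of $[0,1]^d$. Hence $v>0$. It depends only on $d$ and $s$, so $\mathcal E_n\ge c/\sqrt n$.

*Manifolds.* Take $m=\lfloor cN\rfloor$ circles, in dimension $D\ge\max\{2m,d+1\}$. By Lemma B.2, some admissible manifold contains the origin and one point of each circle. At angle $\theta$ from that point, it satisfies $1-\rho_M^2\ge(2\cos\theta-1)_+$. The mean of this function is $\sqrt3/\pi-1/3>0.21$.

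Let $M^*$ be $\zeta$-optimal with $\zeta\le0.01$, and put $\varphi=1-\rho_{M^*}^2\le1$. Then $P_0\varphi\ge1/5$. So on at least $m/10$ circles, the mean $a_i$ of $\varphi$ is at least $1/10$. Call such a circle *flat* if $|\varphi-a_i|\le\eta$ everywhere on it. Here $\eta\le1/40$ is a constant chosen below, and we require $\tau_0\le\eta/4$.

Let $\mathcal N$ be a $\tau$-net of $M^*$, with $|\mathcal N|\le Cm$ by (G3). On the circles, the function
$$
\widetilde\varphi(x)=\max_{y\in\mathcal N}\big(2\langle x,y\rangle-|y|^2\big)
$$
is within $4\tau\le\eta$ of $\varphi$.

Suppose that $y$ attains this maximum at a point $x$ of a flat circle $i$. Let $y_i$ be the projection of $y$ onto the plane of that circle, and let $\theta$ be the angle between $x$ and $y_i$. Then $2|y_i|\ge a_i-2\eta\ge1/20$. Comparing $x$ with $y_i/|y_i|$ gives $2|y_i|(1-\cos\theta)\le4\eta$. So $y$ attains the maximum only within an arc of length $C\sqrt\eta$.

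Each flat circle therefore satisfies $\sum_{y\in\mathcal N}|y_i|^2\ge c/\sqrt\eta$. On the other hand,
$$
\sum_i\sum_{y\in\mathcal N}|y_i|^2\le|\mathcal N|\le Cm .
$$
For a small enough $\eta$ depending only on $d$, at most $m/20$ circles are flat.

On at least $m/20$ circles, then, the $4$-Lipschitz function $\varphi$ deviates from its mean by more than $\eta$ somewhere. Its variance on each of them is at least $c\eta^3$. Thus $v\ge c$, uniformly in $\zeta$. Letting $\zeta\to0$ in Lemma C.1 gives $\mathcal E_n\ge c\sqrt{N/n}$.

### C.2 The second term

Put $\bar r=\tau(N/n)^{s/d}$. If $\bar r\le\sqrt{N/n}$, the first term suffices, and this is always the case when $d\le2s$. We may therefore assume that $d>2s$ and $\bar r>\sqrt{N/n}$. Then $\Delta_n\le2\bar r(\log n)^{5/2}$.

Let $k=\lceil C_4\log^5n\rceil$ and $m=kn$. Set $r=c_2\bar rk^{-s/d}$, where $c_2$ is small enough for Lemma B.1 to apply to $(r,m)$. The constant $c_2$ does not depend on $C_4$.

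Let $P_\infty$ be the law of $b_I+u/2$, where $I$ is uniform on $\{1,\dots,m\}$ and $u$ is independent and uniform on the unit sphere of $E'$. Write $R_\infty$ for its risk. For every $y$,
$$
|b_I+u/2-y|^2\ge(1/2-\langle y,u\rangle)^2\ge1/4-\langle y,u\rangle .
$$
Lemma B.3(b) gives $\inf_{\mathcal M}R_\infty\ge1/4-o(1)$ as $\dim E'\to\infty$.

Draw $m$ independent atoms from $P_\infty$, and let the unknown distribution $P$ be uniform on them.

*The best fit.* For each occupied index $I$, point the corresponding bump of Lemma B.1 in the direction $u$ of the first atom with that index. That atom has squared error at most $1/4-r+r^2$. Every other atom has expected squared error at most $1/4+r^2$. The expected fraction of first atoms is at least $1-1/e\ge1/2$. Since $r\le1/4$,
$$
\mathbb E\inf_{\mathcal M}R\le1/4-r/4 .
$$

*The learner.* Condition on the labels of the atoms selected by the sample, and extend them to a set of exactly $n$ labels. The corresponding atoms form an independent sample of size $n$ from $P_\infty$, and $\widehat M$ is independent of the other atoms. Applying (8) under $P_\infty$ gives
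$$
\mathbb E\,R(\widehat M)\ge\mathbb E\,R_\infty(\widehat M)-\frac nm\,C\Delta_n\ge\frac14-\frac{C\Delta_n}k-o(1).
$$

Since $1-s/d>1/2$, a large enough $C_4$ ensures $C\Delta_n/k\le r/8$. Letting $\dim E'\to\infty$, we obtain
$$
\mathcal E_n\ge r/8\ge c\,\bar r(\log n)^{-5/2}.\qquad∎
$$

## D PROOF OF THEOREM 4.2

### D.1 A discrete testing problem

The following lemma is a variant of the support-size lower bounds of Raskhodnikova et al. (2009), Valiant and Valiant (2011) and Wu and Yang (2019). We prove the form we need by their method of moment matching.

**Lemma D.1.** *There are absolute constants $c>0$ and $m_0$ with the following property. For all $m\ge m_0$ and $\eta>0$, there is an integer $D_0$ such that no test using at most $cm/\log m$ samples from a distribution $p$ on $\{1,\dots,D_0\}$ distinguishes the following cases with error probability at most $2/5$:*

*(i) $p$ has at most $m$ atoms;*

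*(ii) the atoms of $p$ of mass at most $\eta$ have total mass at least $1/4$.*

*Proof.* Put
$$
\nu=2\lfloor cm/\log m\rfloor,\qquad k=\lceil2\log_2\nu\rceil,\qquad\gamma=\min\{\eta,k/24\},\qquad\lambda(\theta)=\gamma+\frac k{24}\sin^2\frac\theta2 .
$$
Below, $o(1)$ refers to $m\to\infty$, uniformly in $\eta$.

The Fejér kernel $\Phi(\theta)=k^{-1}|\sum_{j<k}e^{\mathrm ij\theta}|^2$ has degree $k-1$, mean $1$, and $\Phi(0)=k$. Let $\mu_1$ put mass $\Phi(\theta_j)/(2k)$ at $\lambda(\theta_j)$, where $\theta_j=j\pi/k$ and $0\le j<2k$. Define $\mu_0$ in the same way, with $\theta_j=(j+\frac12)\pi/k$.

Averaging over $2k$ equally spaced points integrates exactly all trigonometric polynomials of degree less than $2k$. So $\mu_0$ and $\mu_1$ are probability measures on $[\gamma,k/12]$ whose moments agree up to order $k$. Moreover, $\mu_1(\{\gamma\})=1/2$, while $\mu_0$ is supported on $[1/(96k),k/12]$.

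Take an integer $D_0\ge\nu/\gamma$. Under prior $b\in\{0,1\}$, draw $\lambda_1,\dots,\lambda_{D_0}$ independently, with
$$
\Pr(\lambda_i=\lambda)=\frac{\nu\,\mu_b(\{\lambda\})}{D_0\lambda}\qquad(\lambda>0),
$$
and the remaining mass at $0$. Let $p_i=\lambda_i/\sum_j\lambda_j$. The denominator has mean $\nu$ and variance at most $\nu k/12$, so it equals $\nu(1+o(1))$ with probability $1-o(1)$.

Under prior $0$, the number of atoms is binomial with mean at most $96k\nu$. This is at most $m/2$ for $c$ small, so (i) holds with probability $1-o(1)$. Under prior $1$, the variable $\gamma\,\#\{i:\lambda_i=\gamma\}$ has mean $\nu/2$ and variance at most $\gamma\nu$. So (ii) holds with probability $1-o(1)$.

Now observe independent counts with laws $\mathrm{Poisson}(\lambda_i)$. A given count equals $j$ with probability
$$
\sum_{l\ge j}(-1)^{l-j}\binom lj\frac{\mathbb E\lambda_1^l}{l!},\qquad\text{where}\quad\mathbb E\lambda_1^l=\frac\nu{D_0}\int\lambda^{l-1}\,d\mu_b\quad(l\ge1).
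$$
These moments agree under the two priors for $l\le k+1$. Summing over the $D_0$ coordinates, the total variation distance between the two laws of the count vector is at most
$$
\nu\sum_{l\ge k+2}\frac{2^l(k/12)^{l-1}}{l!}\le\frac{12\nu}k\sum_{l\ge k+2}\Big(\frac{ek}{6l}\Big)^l\le\frac{12\nu}k\,2^{-k}=o(1).
$$

With probability $1-o(1)$, the total count is at least $\nu/2$. Given the $\lambda_i$ and this total, the counted items listed in random order form an independent sample from $p$. A test as in the statement would therefore distinguish the two priors with errors summing to at most $4/5+o(1)$. This is impossible for $m$ large. ∎

### D.2 Reduction to reconstruction

Constants may now also depend on $A$. Fix $r\in(0,1]$ and choose $\eta=r^2/(128K(r/4))$. Consider points $x_i=z_i+re_i$, where the $e_i$ are orthonormal and $z_i\perp e_i$.

Suppose that $p$ satisfies (ii), and let $M\in\mathcal M'$. By Lemma B.3(a), the atoms of mass at most $\eta$ with $\max_{y\in M}\langle y,e_i\rangle\ge r/2$ have total mass at most $1/8$. The other atoms of mass at most $\eta$ have total mass at least $1/8$, and each satisfies $\rho_M(x_i)\ge r/2$. Hence
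$$
\sum_ip_i\,\rho_M(x_i)^2\ge r^2/32\qquad\text{for all }M\in\mathcal M'.\tag{9}
$$

*The term $N/\varepsilon$.* Take $r=1$, $x_i=e_i$, and
$$
P=(1-\theta)\delta_0+\theta\sum_ip_i\delta_{e_i},\qquad\theta=32A\varepsilon\le1 .
$$
In case (ii), $P$ satisfies $H_1$ by (9). The point mass $\delta_0$ satisfies $H_0$, and the laws of the two samples are within total variation distance $n\theta$. Thus $n\ge1/(3\theta)$. This settles the term for decoders, and for manifolds when $N$ is bounded by a constant.

For manifolds with larger $N$, take $m=\lfloor cN\rfloor\ge m_0$. In case (i), Lemma B.2 gives an admissible manifold through the whole support of $P$, so $H_0$ holds.

By Markov's inequality, $n$ samples from $P$ can be simulated from at most $20n\theta$ samples from $p$, except with probability $1/20$. Since $1/3+1/20<2/5$, Lemma D.1 gives $20n\theta\ge cm/\log m$. In all cases,
$$
n\ge\frac{cN}{\varepsilon\log(2N)}.\tag{10}
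$$

*The term $N(\tau/\sqrt\varepsilon)^{d/s}$.* Set
$$
r=\sqrt{32A\varepsilon},\qquad m'=\lfloor c_1N(\tau/r)^{d/s}\rfloor,\qquad m=\lfloor m'/(640A)\rfloor .
$$
If $r>c_1\tau$ or $m<m_0$, this term is at most $CN$, and (10) suffices.

Otherwise, take $b_1,\dots,b_{m'}$ from Lemma B.1. Assign to each $i\le D_0$ an independent uniform index $I_i\in\{1,\dots,m'\}$. Put $x_i=b_{I_i}+re_i$, with the $e_i$ orthonormal in $E'$, and let $P=\sum_ip_i\delta_{x_i}$. The assignment does not depend on $p$, so any test for $P$ yields a randomised test for $p$.

In case (ii), $P$ satisfies $H_1$ by (9).

In case (i), call an atom *crowded* if it shares its index with another atom. The expected mass of the crowded atoms is at most $m/m'\le1/(640A)$. With probability at least $19/20$, this mass is at most $1/(32A)$.

Apply Lemma B.1 with $u_{I_i}=e_i$ for the uncrowded atoms, and with all other $u_j$ equal to zero. The resulting set contains every uncrowded atom and is within distance $r$ of every crowded one. Its risk is at most $r^2/(32A)=\varepsilon$, so $H_0$ holds.

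The induced test for $p$ has error probability at most $1/3+1/20<2/5$. Lemma D.1 gives $n\ge cm/\log m$, where $m$ is of order $N(\tau/\sqrt\varepsilon)^{d/s}$. Together with (10), this proves the theorem. ∎
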